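\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\dP{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\cE{{\mathcal E}}
\newcommand\cG{{\mathcal G}}
\newcommand\cZ{{\mathcal Z}}
\newcommand\1{{\mathbf 1}}
\newcommand\e{{\varepsilon}}
\newcommand\Id{{\mathrm{Id}}}
\newcommand\oQ{{\overline Q}}
\newcommand\ra{{\mathrm a}}
\newcommand\rb{{\mathrm b}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Sharp Convergence Threshold for the Implicit Numerical Scheme with Linear Boundary Extrapolation and Correlated Brownian Signals}
\author{Claude}
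\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\noindent\textbf{Abstract:} Finite-difference schemes in finance commonly close the grid by linear extrapolation. We determine how much smoothness this rule requires for a linear parabolic equation with constant nondegenerate coefficients on a $d$-dimensional cube, discretized by the implicit Euler method and a stencil that is monotone in the interior. The threshold $\kappa$ is given by persistence exponents of Brownian motion in orthants. For $s>\kappa$ the scheme converges for all data in $C^s$. For $s<\kappa$ some data in $C^s$ produce values of size $h^{s-\kappa+o(1)}$ in every open set, where $h$ is the mesh size, whatever the time step. Any nonzero correlation makes $\kappa$ positive. Lipschitz data always give convergence when $d\le2$. When $d\ge3$ and the correlations are at least $1/2$, the computed Black--Scholes price of a call on the maximum diverges if all assets use the same price range. We also give market-making problems with several signals in which the computed value of the exactly optimal policy diverges.
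\medskip

\noindent\textbf{Keywords:} linear boundary condition, implicit numerical scheme, stability, persistence exponent, market making.
\end{minipage}
\end{center}

\newpage
\section{Introduction}

Pricing and control equations in finance are posed on unbounded domains and solved on bounded grids. A standard way to supply the missing values is to extrapolate linearly from the last two nodes, which sets the second derivative across the boundary to zero \cite{tavellarandall}. This \emph{linear boundary condition} needs no boundary data and is exact on affine functions. It also gives one node a negative weight, so the convergence theory for monotone schemes \cite{barlessouganidis} does not apply to it in general.

In \cite{meteykin}, an implicit scheme with this closure is proposed for the Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) of market making with one alpha signal \cite{carteawang}. Its purpose is stability without any restriction on the time step. The argument given there rests on monotonicity and does not cover the rows in which a value is extrapolated. The stability of the linear boundary condition is studied in \cite{windcliff} and \cite{inthoutvolders} for the one-dimensional Black--Scholes equation, and \cite{inthoutvolders} also proves convergence. We know of no corresponding result for several correlated factors, although traders use several signals and options are written on several assets.

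In this paper, we show that the rule can fail in several dimensions, and we locate the threshold. We consider a linear equation with constant nondegenerate coefficients on a cube, with a stencil that is monotone away from the boundary. To a face of codimension $k$ we attach the exponent $p$ for which the correlated Brownian motion stays in the corresponding orthant up to time $t$ with probability of order $t^{-p/2}$. Let $\kappa$ be the largest value of $k-p$. Theorem~\ref{thm:main} gives the following alternative.
\begin{itemize}
\item If $s>\kappa$, the scheme converges for all data in $C^s$, with no relation between the time step and the mesh size $h$.
\item If $s<\kappa$, the solution for the worst data in $C^s$ has size $h^{s-\kappa+o(1)}$. This growth occurs in every open subset of the cube and for every time step.
\end{itemize}
We have $\kappa=0$ only for uncorrelated signals, and $\kappa<1$ in dimension two. In dimension three, correlations of $1/2$ already give $\kappa>1$. With a fixed positive correlation, $\kappa$ tends to infinity with the dimension.

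The divergence occurs for ordinary payoffs. Theorem~\ref{thm:max} proves it for increasing functions of the largest coordinate. Section~\ref{sec:examples} carries it over to the Black--Scholes call on the maximum and to the policy evaluation step of a multi-signal version of \cite{meteykin}. For driftless equations, it also shows that the usual nonmonotone stencil for mixed derivatives fails below the same threshold. In these extensions we prove divergence only.

We establish the results through an exact representation. The scheme is not monotone on nodal values, but it acts monotonically on the family of their multilinear interpolants, one for each cell. The solution is therefore an expectation over a reflected random walk, and it involves mixed differences of the data. Correlation makes this walk accumulate near certain corners, which amplifies those differences.

The probabilistic tools are classical. We use the time-reversal duality between reflection and absorption \cite{siegmund,blaszczyszynsigman}, estimates for Brownian motion in cones \cite{deblassie,banuelossmits,denisovwachtel}, and the Poisson integration by parts formula \cite{chen}. The exponent for correlation $1/2$ is that of the Brownian pursuit problem \cite{bramsongriffeath,lishao}, and the comparison with a circular cone comes from that literature.

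\section{Model}

Let $W$ be a $d$-dimensional Brownian motion with positive definite covariance matrix $\Sigma$ and correlations $\rho_{ij}$, and let $b\in\R^d$. The vector of signals is $x+bt+W_t$. With $t$ the time to maturity, the expected value of a payoff $g$ solves
\begin{equation}\label{pde}
\partial_t u=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j u+b\cdot\nabla u,\qquad u(0,\cdot)=g .
\end{equation}
It is to be computed at a time $T>0$ on the cube $[0,1]^d$. Any other box reduces to this one by scaling the coordinates, which preserves the correlations.

For a nonempty set $I\subset\{1,\dots,d\}$ and signs $\omega\in\{-1,1\}^I$, write $\overline y=(\omega_iy_i)_{i\in I}$. The pair $(I,\omega)$ labels the face on which $x_i=1$ if $\omega_i=1$ and $x_i=0$ if $\omega_i=-1$. Inequalities between a vector and a number are understood coordinatewise.

Let $|I|\ge2$. A linear map that turns $\overline W$ into a standard Brownian motion turns $(0,\infty)^I$ into a convex cone. Let $\mu$ be the first Dirichlet eigenvalue of its intersection with the unit sphere, and define $p=p(I,\omega)>0$ by $p(p+|I|-2)=\mu$. For $|I|=1$, set $p=1$. By the asymptotics of the survival probability and of the heat kernel in a cone (\cite{deblassie,banuelossmits}, see also \cite{denisovwachtel}), there are $c,C>0$ such that, for all large $\Lambda$,
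\begin{equation}\label{cone}
c\Lambda^{-p}\le \dP\big(\overline W>-1\text{ on }[0,\Lambda^2],\ \overline W_{\Lambda^2}>\Lambda\big)
\le \dP\big(\overline W\ge-1\text{ on }[0,\Lambda^2]\big)\le C\Lambda^{-p}.
\end{equation}

\begin{definition}
The threshold of equation \eqref{pde} is
\[
\kappa=\max_{I,\omega}\big(|I|-p(I,\omega)\big)\ge0 .
\]
We denote by $p_*$ the exponent of the corner $(1,\dots,1)$.
\end{definition}

\begin{proposition}[Values of the threshold]\label{prop:values}
\leavevmode
\begin{enumerate}
\item For $d=2$, we have $\kappa=2-\pi/\arccos(-|\rho_{12}|)<1$. In any dimension, $\kappa=0$ if and only if $\Sigma$ is diagonal.
\item If all correlations are at least $\rho\ge0$, then
$\kappa=d-p_*\ge\lfloor d/2\rfloor\big(2-\pi/\arccos(-\rho)\big)$.
\item If $d\ge3$ and all correlations are at least $1/2$, then $p_*<d-1$, so that $\kappa>1$.
\end{enumerate}
\end{proposition}

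\begin{proof}
For $I=\{i,j\}$, the cone is a wedge of angle $\arccos(-\omega_i\omega_j\rho_{ij})$, and $p$ equals $\pi$ divided by this angle. For independent coordinates, \eqref{cone} gives $p=|I|$. This proves (1).

By Slepian's inequality \cite{slepian}, the second probability in \eqref{cone} increases with the correlations of $\overline W$. Hence, if all $\rho_{ij}\ge0$, the exponent $p(I,\omega)$ is smallest when all signs are positive. For these signs, comparison with independent blocks shows that $|I|-p$ is superadditive over disjoint sets. It vanishes on singletons, and (2) follows by splitting the coordinates into pairs.

By the same comparisons, it suffices to prove (3) for $d=3$ and $\rho_{ij}=1/2$. The cone is then $\{y:\ n_i\cdot y>0,\ i=1,2,3\}$, where the $n_i$ are unit vectors with $n_i\cdot n_j=1/2$. The unit vector $e=(n_1+n_2+n_3)/\sqrt6$ satisfies $n_i\cdot e=\sqrt{2/3}$. The cone therefore strictly contains the circular cone $\{y\cdot e>|y|/\sqrt3\}$. The harmonic polynomial $3(y\cdot e)^2-|y|^2$ is positive in the circular cone and vanishes on its boundary, so that cone has exponent $2$. Strict monotonicity of the eigenvalue in the domain gives $p_*<2$.
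\end{proof}

\section{Numerical scheme}

Let $1/h$ be an integer and let $\delta t=T/N$. The nodes are the points of $\{0,h,\dots,1\}^d$. A cell is identified with its lowest vertex $y\in\{0,h,\dots,1-h\}^d$. Let $\Pi$ be the coordinatewise projection onto $[0,1-h]^d$.

We denote by $D_i$ the forward difference quotient in $x_i$, and put $D_I=\prod_{i\in I}D_i$ and $D=D_1\cdots D_d$. For a grid function $u$, the polynomial
\[
Ju(y,\xi)=\sum_{I\subset\{1,\dots,d\}}D_Iu(y)\prod_{i\in I}(\xi_i-y_i),\qquad \xi\in\R^d,
\]
is affine in each $\xi_i$ and agrees with $u$ at the vertices of the cell $y$.

Let $\cE u$ be the extension of $u$ to $\R^d$ by linear interpolation and linear extrapolation in each coordinate. Thus $\cE u=Ju(\Pi y,\cdot)$ on $y+[0,h]^d$ for every $y\in h\Z^d$. The shift by $\gamma\in\R^d$ is the grid function $T_\gamma u(x)=\cE u(x+\gamma)$.

Fix a finite symmetric stencil $\cZ\subset\Z^d\setminus\{0\}$ containing the unit vectors $\pm e_i$, and weights $a_z=a_{-z}>0$ and $b_z\ge0$ with
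\[
\sum_{z\in\cZ}a_zzz^\top=\Sigma,\qquad \sum_{z\in\cZ}b_zz=b .
\]
Such stencils exist for every positive definite $\Sigma$ \cite{motzkinwasow}. For equal variances and equal positive correlations, the vectors $\pm e_i$ and $\pm(1,\dots,1)$ suffice. The implicit scheme is
\begin{equation}\label{scheme}
\frac{u^{n+1}-u^n}{\delta t}=Lu^{n+1},\quad u^0=g,\qquad
L=\sum_{z\in\cZ}\lambda_z(T_{hz}-\Id),\quad \lambda_z=\frac{a_z}{h^2}+\frac{b_z}{h}.
\end{equation}
On the faces $x_i=0$ and $x_i=1$, the second difference in $x_i$ vanishes and first differences in $x_i$ become one-sided. We write $S_hg=u^N$.

Throughout, $h$ is sufficiently small. The positive constants $c$ and $C$ may depend on the stencil, on $T$, and on fixed parameters such as $\e$. They never depend on $h$, $N$, the scale $r$ used below, or the starting cell.

Let $X$ be the random walk with $X_0=0$ that makes the step $hz$ at rate $\lambda_z$. The reflected walk $Y$ starts at a cell $y$, and moves from $Y$ to $\Pi(Y+hz)$ whenever $X$ makes the step $hz$. We say that a step is \emph{cut} in coordinate $i$ if the projection changes that coordinate. Put $\ell_t=y+X_t-Y_t$.

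Let $\Gamma$ be a sum of $N$ independent exponential variables of mean $\delta t$, independent of $X$. Uniformly in $N$,
\begin{equation}\label{gamma}
\E\Gamma^k\le k!\,T^k,\qquad \dP(T/2\le\Gamma\le2T)\ge c .
\end{equation}

\begin{proposition}[Representation]\label{prop:rep}
The scheme \eqref{scheme} has a unique solution for every time step. Moreover, $S_hg=\E\,e^{\Gamma L}g$ and
\begin{equation}\label{rep}
J(e^{tL}g)(y,\xi)=\E\,Jg(Y_t,\xi+X_t).
\end{equation}
If $g$ depends only on the coordinates in $I$, then
\begin{equation}\label{mixed}
D_IS_hg(y)=\E\,D_Ig(Y_\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
For $z\in\Z^d$, we have
\begin{equation}\label{lift}
J(T_{hz}u)(y,\xi)=Ju\big(\Pi(y+hz),\xi+hz\big),
\end{equation}
because both sides are affine in each $\xi_i$ and agree at the vertices of the cell $y$. The matrix $e^{tL}$ is the expectation of the product of the shifts $T_{hz}$ along the steps of $X$ up to time $t$. Iterating \eqref{lift} gives \eqref{rep}.

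By \eqref{rep}, $e^{tL}$ grows at most polynomially in $t$. Hence $\delta t^{-1}\int_0^\infty e^{-t/\delta t}e^{tL}dt$ converges and is the inverse of $\Id-\delta tL$. Its $N$-th power is $\E\,e^{\Gamma L}$. To obtain \eqref{mixed}, differentiate \eqref{rep} once in each $\xi_i$, $i\in I$.
\end{proof}

We record some elementary properties of the walks. Let $t'<t$. If no step in $(t',t]$ is cut at the lower end of coordinate $i$, then
\begin{equation}\label{nocut}
Y^i_t\le Y^i_{t'}+X^i_t-X^i_{t'} .
\end{equation}
Otherwise, this inequality holds from the time of the last such cut, when $Y^i=0$. The reverse inequality holds in the same way for cuts at the upper end. Put $X^{i*}_t=\sup_{[0,t]}|X^i|$. It follows that
\begin{equation}\label{osc}
|Y^i_t-Y^i_{t'}|\le2\sup_{[t',t]}|X^i-X^i_{t'}|,\qquad |\ell^i_t|\le3X^{i*}_t .
\end{equation}
The inequalities of Doob and Rosenthal give, for every $q\ge2$,
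\begin{equation}\label{moments}
\|X^{i*}_t\|_{L^q}\le C_q(h+\sqrt t+t).
\end{equation}

\section{Random walk near a corner}

The two lemmas of this section transfer \eqref{cone} to the lattice. Both use Donsker's theorem: $R^{-1}X_{R^2t}$ converges in law to $W$ as $R\to0$ and $h/R\to0$. Let $H(\theta)$ be the first time at which $|X|_\infty\ge\theta$.

\begin{lemma}[Upper estimate]\label{lem:upper}
Let $\e>0$. For $h\le r\le1$, $0<\theta\le1$, $\omega\in\{-1,1\}^d$, and $r_1,\dots,r_d\ge r$,
\[
\dP\big(\omega_iX^i\ge-r_i\text{ on }[0,H(\theta)]\text{ for all }i\big)\le Cr^{-\kappa-\e}\prod_{i=1}^d\min\Big(1,\frac{r_i}\theta\Big).
\]
\end{lemma}

\begin{proof}
For nonempty $I$, let $A(I,R)$ be the event that $\omega_iX^i\ge-3R$ on $[0,H(\Lambda R/2)]$ for all $i\in I$. On this event, one of two things happens during the time interval $[0,\Lambda^{2-\eta}R^2]$: either these inequalities hold throughout, or $|X|_\infty$ reaches $\Lambda R/2$. For $W$ in place of $X$, these two closed events have total probability at most $C\Lambda^{-p(1-\eta/2)}+Ce^{-c\Lambda^\eta}$, where $p=p(I,\omega)$. Fix a small $\eta>0$ and then $\Lambda\ge4$ so that this is less than $\Lambda^{-p+\e}$ for all $(I,\omega)$. By Donsker's theorem, there are $n_0\ge\max_{\cZ}|z|_\infty$ and $R_*\in(0,1]$ such that
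\[
\dP(A(I,R))\le\Lambda^{\kappa+\e-|I|}\qquad\text{for } n_0h\le R\le R_* .
\]
For $I=\emptyset$ this bound is trivial.

Put $R_k=n_0r\Lambda^k$ and $I_k=\{i:\ r_i\le R_k\}$. Let $m$ be the number of $k\ge0$ with $R_{k+1}\le R_*\theta$. At time $H(R_k)$ we have $|X|_\infty\le2R_k$. Hence, on the event in the statement, the increments of $X$ after $H(R_k)$ realize $A(I_k,R_k)$ for each $k<m$, and this is decided by time $H(R_{k+1})$. The strong Markov property bounds the probability by
\[
\prod_{k<m}\Lambda^{\kappa+\e-|I_k|}=\Lambda^{m(\kappa+\e)}\prod_{i=1}^d\Lambda^{-(m-k_i)^+},\qquad k_i=\min\{k:\ R_k\ge r_i\}.
\]
It remains to note that $\Lambda^m\le1/r$, $R_{k_i}\le Cr_i$, and $R_m\ge c\theta$.
\end{proof}

\begin{lemma}[Lower estimate]\label{lem:lower}
Fix $(I,\omega)$, $\e>0$, and $0<t_0<t_1$. For $r\in[0,1]$, let $A$ be the event that, for all $i\in I$, we have $Y^i_t\ge1-h-r$ if $\omega_i=1$ and $Y^i_t\le r$ if $\omega_i=-1$. Then, for all $t\in[t_0,t_1]$ and all starting cells,
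\[
\dP(A)\ge c(r+h)^{p(I,\omega)+\e}.
\]
The same holds if the rates $\lambda_z$ are replaced by rates $\tilde\lambda_z(y)$ that depend on the current cell and satisfy $|\tilde\lambda_z(y)-\lambda_z|\le C/h$.
\end{lemma}

\begin{proof}
By reflection, assume that all signs are positive, and write $p=p(I,\omega)$. Let $\widehat X$ be the time reversal of $X$ on $[0,t]$. It makes the same steps in the opposite order and has the same law.

Suppose that $\widehat X^i\ge-r$ on $[0,t]$ and $\widehat X^i_t\ge1$. Some step is then cut at the upper end, since otherwise $Y^i_t\ge1$. The steps after the last such cut have sum at least $-r$, so $Y^i_t\ge1-h-r$. Therefore
\[
\dP(A)\ge\dP\big(\overline X\ge-r\text{ on }[0,t],\ \overline X_t\ge1\big).
\]
By \eqref{cone} and Donsker's theorem, there are $\Lambda\ge2$, an integer $n_0\ge1$, and $R_*>0$ such that
\begin{equation}\label{block}
\dP\big(\overline X>-R\text{ on }[0,\Lambda^2R^2],\ \overline X_{\Lambda^2R^2}>\Lambda R\big)\ge\Lambda^{-p-\e}\qquad\text{for } n_0h\le R\le R_* .
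\end{equation}
Decrease $R_*$ so that $2\Lambda^2R_*^2\le t_0/4$. We prescribe the increments of $X$ in three stages.

During $[0,h^2]$, the walk makes $n_0$ steps $he_i$ for each $i\in I$ and no other step. This has probability at least $c$. Next, it realizes the event in \eqref{block} for $R=(r+n_0h)\Lambda^k$, $k=0,1,\dots$, as long as $R\le R_*$. This has probability at least $c(r+h)^{p+\e}$. The vector $r+\overline X$ has so far stayed nonnegative and now exceeds $R_*$, and the elapsed time is at most $t_0/2$. Finally, the remaining increment of $\overline X$ stays above $-R_*$ and ends above $2$. This has probability at least $c$, because $X$ converges in law to $bt+W_t$, which has full support. The first assertion follows.

Let $\tilde\dP$ be the law of the steps under the modified rates. The ratios $\varrho_z=\lambda_z/\tilde\lambda_z$ equal $1+O(h)$. Hence the likelihood ratio on $[0,t]$ satisfies, for every $q>1$,
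\[
\tilde\E\Big(\frac{d\dP}{d\tilde\dP}\Big)^q\le\exp\Big(t\max_y\sum_z\tilde\lambda_z\big(\varrho_z^q-1-q(\varrho_z-1)\big)\Big)\le C_q .
\]
H\"older's inequality gives $\tilde\dP(A)\ge c\,\dP(A)^{q/(q-1)}$. Since $q$ and $\e$ are arbitrary, the second assertion follows.
\end{proof}

\section{Convergence of the numerical scheme}

To measure data that vary on the scale $r$, we use the norm
\[
\|g\|_r=\max_{I\subset\{1,\dots,d\}}r^{|I|}\max|D_Ig| .
\]
Formula \eqref{rep} immediately bounds $S_hg$ by $Cr^{-d}\|g\|_r$. The main step is to lower the exponent from $d$ to $\kappa$.

\begin{proposition}[Stability]\label{prop:stability}
For every $\e>0$ and all $h\le r\le1$,
\[
\max|S_hg|\le Cr^{-\kappa-\e}\|g\|_r .
\]
\end{proposition}

\begin{proof}
By \eqref{gamma}, it suffices to prove this bound for $e^{tL}g$ with an extra factor $(1+t)^d$ and with $C$ independent of $t$. Put $K=8r^{-\e}$, and note that $\log(2/r)\le CK$. Fix a node $x$ and start $Y$ from a cell $y$ that has $x$ as a vertex. For $\xi\in h\Z$, put $\delta(\xi)=\min(\xi,1-h-\xi)$, and let $\delta_i=\delta(Y^i_t)$.

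\emph{Step 1: reduction to one coordinate.} Let $\mathsf N^i$ be the Poisson process that counts the steps $he_i$, and let $\cG$ be generated by all steps other than $he_1,\dots,he_d$. Given $\cG$, the pair $(X^i,Y^i)$ is a function of $\mathsf N^i$, so these pairs are conditionally independent. By \eqref{rep},
\[
e^{tL}g(x)=\E\big[(\mu_1\otimes\dots\otimes\mu_d)g\big],\qquad
\mu_if=\E\big[f(Y^i_t)+(x_i-y_i+\ell^i_t)D_if(Y^i_t)\,\big|\,\cG\big],
\]
where $f$ is a grid function of one variable. In Step 2 we write $\mu_if=\nu_i(f)+\nu_i'(rD_if)$ with signed measures whose total variations satisfy
\begin{equation}\label{tv}
|\nu_i|+|\nu_i'|\le C\,\E[Z_i\mid\cG],\qquad Z_i=1+X^{i*}_t\Big(\frac{K^2}{r+\delta_i}+\Xi_i\Big).
\end{equation}
Here $\Xi_i\ge0$ depends only on $\cG$ and $\mathsf N^i$, and $\|\Xi_i\|_{L^q}\le C_q$ for all $q$. Conditional independence then gives
\begin{equation}\label{product}
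|e^{tL}g(x)|\le C\|g\|_r\,\E\prod_iZ_i .
\end{equation}

\emph{Step 2: integration by parts.} We drop the index $i$. Since $|x-y|\le r$, only the term $\ell_tDf(Y_t)$ needs attention.

Choose a Lipschitz function $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_{k\in\Z}\zeta(2^{-k}\xi)=1$ for $\xi>0$. Let $R$ run over the numbers $2^kKr\le1$ with $k\ge1$. There are at most $CK$ of them. Put $\chi_R=\zeta(\delta/R)$. On the cells, the function $1-\sum_R\chi_R$ is supported in $\{\delta\le2Kr\}$, where $1/r\le3K/(r+\delta)$. By \eqref{osc}, its contribution can be included in $\nu'$.

For each $R$, define
\[
\tau=(R/K)^2\ge h^2,\qquad t'=(t-\tau)^+,\qquad Y'=Y_{t'}+X_t-X_{t'} .
\]
If $t'>0$, put $M_R=(\mathsf N_t-\mathsf N_{t'}-\lambda\tau)/(h\lambda\tau)$, where $\lambda$ is the rate of $\mathsf N$. Otherwise put $M_R=0$. Since $\lambda\tau\ge c$, we have $\|M_R\|_{L^q}\le C_qK/R$.

Let $B$ be the event that, for some $R$, either $|M_R|>K^2/R$ or $\sup_{[t',t]}|X-X_{t'}|\ge R/20$. By \eqref{moments} and Markov's inequality, $\dP(B)\le C_qK^{1-q}$ for all $q$. Thus $\dP(B)$ is bounded by a multiple of any power of $r$, and
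\[
\Xi=\1_B\sum_R\big(|M_R|+1/r\big)
\]
has bounded moments of all orders.

Outside $B$, we claim that
\begin{equation}\label{freeze}
\ell_t\,(\chi_RDf)(Y_t)=\ell_{t'}\,(\chi_RDf)(Y'),
\end{equation}
where products with $\chi_R$ are extended by zero. If no step in $(t',t]$ is cut, then $Y'=Y_t$ and $\ell_{t'}=\ell_t$. If some step is cut, then \eqref{osc} gives $\delta(Y_t)<R/5$ and $\delta(Y')<R/5$, so both sides vanish. On $B$, we include the difference of the two sides of \eqref{freeze} in $\nu'$. Summed over $R$, this costs at most $C\,\E[X^*_t\Xi\mid\cG]$.

If $t'=0$, the right side of \eqref{freeze} is zero. If $t'>0$, we use the identity $\E[F(n+1)-F(n)]=\E[F(n)(n-m)/m]$ for a Poisson variable $n$ of mean $m$. We apply it to $n=\mathsf N_t-\mathsf N_{t'}$, which is independent of $(\cG,Y_{t'},\ell_{t'})$. Together with the product rule $\chi_RDf=D(\chi_Rf)-f(\cdot+h)D\chi_R$, it gives
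\[
\E\big[\ell_{t'}(\chi_RDf)(Y')\,\big|\,\cG\big]
=\E\Big[\ell_{t'}\Big(M_R\,\chi_R(Y')f(Y')-D\chi_R(Y')f(Y'+h)\Big)\,\Big|\,\cG\Big].
\]
We include this term in $\nu$. The weight $|M_R|\chi_R(Y')+|D\chi_R(Y')|$ vanishes unless $R/4\le\delta(Y')\le3R$. Outside $B$, this condition forces $Y'=Y_t$, and the weight is at most $CK^2/R$. Its sum over $R$ is then at most $CK^2/(r+\delta(Y_t))$. On $B$, the sum is at most $C\Xi$. This proves \eqref{tv}.

\emph{Step 3: removal of the weights.} Put $\vartheta=\min(1,r+\sqrt t)$ and
\[
V_i=1+(1+\Xi_i)\frac{X^{i*}_t}{\vartheta},\qquad F=\prod_i\Big(1+\frac{\vartheta}{r+\delta_i}\Big).
\]
Then $\prod_iZ_i\le K^{2d}F\prod_iV_i$. By \eqref{moments}, $\|V_i\|_{L^q}\le C_q(1+t)$. Since $1\le F\le(2/r)^d$, H\"older's inequality yields
\begin{equation}\label{holder}
\E\prod_iZ_i\le CK^{2d}(1+t)^d\|F\|_{L^{1+\e}}\le CK^{3d}(1+t)^d\,\E F .
\end{equation}

\emph{Step 4: the corner estimate.} We show that $\E F\le CK^{2d}r^{-\kappa-\e}$. Put $\theta=\vartheta/K\le1/8$. If $\theta\le r$, then $F\le(1+K)^d$ and there is nothing more to prove. Assume that $\theta>r$. Then $\sqrt t\ge\vartheta/2=K\theta/2$.

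Let $\widehat X$ be the time reversal of $X$ on $[0,t]$, and let $\widehat H$ be the first time at which $|\widehat X|_\infty\ge\theta$. An increment of $X^1$ over a time $\theta^2\ge h^2$ has modulus at least $2\theta$ with probability at least $c$. Indeed, it contains an independent summand equal to $h$ times a Poisson variable of mean at least $c\theta^2/h^2$. Hence $|\widehat X|_\infty$ stays below $\theta$ on $[0,t]$ with probability at most $Ce^{-cK^2}$. This event contributes at most $C$ to $\E F$.

Now suppose that $\widehat H\le t$. Let $\omega_i=1$ if $Y^i_t\ge(1-h)/2$, and $\omega_i=-1$ otherwise. Choose $r_i\in\{r,2r,4r,\dots\}$ with $r_i/2<r+\delta_i\le r_i$. We claim that
\[
\omega_i\widehat X^i\ge-r_i\quad\text{on }[0,\widehat H].
\]
By symmetry, take $\omega_i=1$. None of the steps made by $\widehat X$ up to time $\widehat H$ is cut at the lower end, since otherwise \eqref{nocut} would give $Y^i_t\le\theta$. Hence \eqref{nocut} gives $Y^i_t\le1-h+\widehat X^i$ on $[0,\widehat H]$, which proves the claim.

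There are at most $CK^d$ possible values of $(\omega,r_1,\dots,r_d)$. For each of them, $F\le(3K)^d\prod_i\max(1,\theta/r_i)$, and Lemma~\ref{lem:upper} bounds the probability. The two products cancel, which gives the bound on $\E F$.

Combining it with \eqref{product} and \eqref{holder}, we obtain the factor $C(1+t)^dr^{-\kappa-(5d+1)\e}$. Since $\e$ is arbitrary, the proof is complete.
\end{proof}

To describe the limit, let $Y^x$ be the process $x+bt+W_t$ with each coordinate reflected in $[0,1]$, and put $\ell^x_t=x+bt+W_t-Y^x_t$.

\begin{proposition}[Consistency]\label{prop:consistency}
If $g$ is smooth on the closed cube, then, as $(\delta t,h)\to(0,0)$, the solution $S_hg$ converges uniformly on the nodes to the continuous function
\[
Sg(x)=\E\sum_{I\subset\{1,\dots,d\}}\partial_Ig(Y^x_T)\prod_{i\in I}\ell^{x,i}_T,\qquad \partial_I=\prod_{i\in I}\partial_i .
\]
\end{proposition}

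\begin{proof}
Each coordinate of $Y$ is the image of $y_i+X^i$ under the Skorokhod map on $[0,1-h]$. This map is Lipschitz in the uniform norm \cite{kruk}, and by scaling it depends continuously on the interval. Let nodes $x_h$ tend to $x$. Then $X$ converges in law to $bt+W_t$, $\Gamma\to T$ in probability, and $D_Ig\to\partial_Ig$ uniformly. The bounds \eqref{gamma}, \eqref{osc}, and \eqref{moments} give uniform integrability in \eqref{rep}, so $S_hg(x_h)\to Sg(x)$. The same properties show that $Sg$ is continuous. Since the sequence $x_h$ is arbitrary, the convergence is uniform.
\end{proof}

On paths that do not reach the boundary, the integrand in $Sg$ is $g(x+bT+W_T)$, as in the solution of \eqref{pde} on the whole space.

Below, $C^s$ is the H\"older space on the closed cube, with its usual meaning for integer $s$. The letter $U$ denotes an arbitrary nonempty open subset of the cube, and $\max_U$ is taken over the nodes in $U$.

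\begin{theorem}[Convergence threshold]\label{thm:main}
Let $s\ge0$. The scheme \eqref{scheme} has the following properties.
\begin{enumerate}
\item If $s>\kappa$, then for every $g\in C^s$ the solution $S_hg$ converges uniformly as $(\delta t,h)\to(0,0)$. The limit is continuous and does not depend on the stencil.
\item If $s\le\kappa$, then $\max|S_hg|\le Ch^{s-\kappa-\e}\|g\|_{C^s}$ for every $\e>0$ and all $N$.
\item If $s<\kappa$, there is $g\in C^s$ such that, for every $U$ and every $\e>0$,
\[
\max_U|S_hg|\ge ch^{s-\kappa+\e}\qquad\text{for all small $h$ and all $N$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We always have $\|g\|_h\le2^d\max|g|$, so Proposition~\ref{prop:stability} gives (2) for $s=0$. For $s>0$, extend $g$ to $\R^d$ and take a Littlewood--Paley decomposition $g=\sum_{k\ge0}g_k$. The functions $g_k$ are smooth and satisfy $\sup|\partial_Ig_k|\le C2^{k(|I|-s)}\|g\|_{C^s}$. Proposition~\ref{prop:stability} with $r=\max(2^{-k},h)$ gives
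\[
\max|S_hg_k|\le C2^{-ks}\max(2^{-k},h)^{-\kappa-\e}\|g\|_{C^s}.
\]
Summation proves (2). If $s>\kappa+\e$, these bounds are dominated by a convergent series independent of $h$ and $N$. Each term converges by Proposition~\ref{prop:consistency}, which proves (1).

For (3), we first note that $U$ contains a grid cube of side at least $c$. The sum of $h^{|I|}D_Iu$ over an $|I|$-dimensional face of this cube, in the directions $I$, is an alternating sum of the values of $u$ at the vertices of that face. Hence
\begin{equation}\label{vertices}
\max_U|u|\ge c\min_yD_Iu(y),
\end{equation}
where the minimum is over all cells.

Let $(I,\omega)$ attain $\kappa$. By reflection, assume that all signs are positive. Fix a smooth convex function $\psi$ with $\psi(\xi)=3-\xi$ for $\xi\le2$ and $\psi(\xi)=0$ for $\xi\ge4$, and put
\begin{equation}\label{bump}
g^r(x)=\prod_{i\in I}\psi\Big(\frac{1-x_i}r\Big).
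\end{equation}
Then $\|g^r\|_{C^s}\le Cr^{-s}$ and $D_Ig^r\ge0$. If $h\le r$, then $D_Ig^r=r^{-|I|}$ on the cells with $y_i\ge1-h-r$ for all $i\in I$. By \eqref{mixed}, \eqref{gamma}, and Lemma~\ref{lem:lower}, we have $D_IS_hg^r\ge cr^{-\kappa+\e}$ on every cell when $h\le r$. Also, $D_IS_hg^r\ge0$ for all $r$.

The series $g=\sum_{k\ge1}k^{-2}2^{-ks}g^{2^{-k}}$ converges in $C^s$. Keeping only the term with $h\le2^{-k}<2h$, we obtain $D_IS_hg\ge ch^{s-\kappa+2\e}$. Now \eqref{vertices} proves (3).
\end{proof}

The next theorem shows that, for nonnegative correlations, a familiar payoff is already as bad as any Lipschitz payoff.

\begin{theorem}[Maximum of the signals]\label{thm:max}
Let $g(x)=f(\max_ix_i)$, where $f$ is nondecreasing and Lipschitz on $[0,1]$ and has a positive left derivative at $1$. Then, for every $U$, every $\e>0$, and all $N$,
\[
\max_U|S_hg|\ge ch^{p_*+1-d+\e}.
\]
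Suppose in addition that all correlations are nonnegative. If $p_*>d-1$, then $S_hg$ converges uniformly as $(\delta t,h)\to(0,0)$. If $p_*<d-1$, then $\max_U|S_hg|=h^{p_*+1-d+o(1)}\to\infty$. The second case holds whenever $d\ge3$ and all correlations are at least $1/2$.
\end{theorem}

\begin{proof}
On the nodes,
\[
g(x)=f(1)-\sum_{\xi\in\{0,h,\dots,1-h\}}\big(f(\xi+h)-f(\xi)\big)\prod_i\1_{\{x_i\le\xi\}} .
\]
Hence $(-1)^{d+1}Dg$ equals $h^{-d}(f(\xi+h)-f(\xi))\ge0$ on the cell $(\xi,\dots,\xi)$, and it vanishes off the diagonal. On the corner cell $y_*=(1-h,\dots,1-h)$ it is at least $ch^{1-d}$. By \eqref{mixed}, \eqref{gamma}, and Lemma~\ref{lem:lower} with $r=0$,
\[
(-1)^{d+1}DS_hg\ge ch^{1-d}\,\dP(Y_\Gamma=y_*)\ge ch^{p_*+1-d+\e}.
\]
The lower bound follows from \eqref{vertices}. The remaining assertions follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:values}, since $g\in C^s$ for all $s<1$.
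\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Call on the maximum}

Consider the Black--Scholes model with asset prices $P_i=P_{\min}e^{\beta x_i}$, where $\beta>0$, so that all assets share the range $[P_{\min},P_{\min}e^\beta]$. The undiscounted price of a European option solves \eqref{pde}. In this setting it is customary to extrapolate linearly in the prices. We therefore redefine $Ju(y,\cdot)$ as the interpolant that is affine in each $e^{\beta\xi_i}$, and define $\cE$ and the scheme \eqref{scheme} accordingly.

\begin{proposition}[Divergence of the option price]
Let $g=(\max_iP_i-P_0)^+$ with strike $P_0<P_{\min}e^\beta$. There is $\delta t_0>0$, independent of $h$, such that for $\delta t\le\delta t_0$ the scheme is uniquely solvable and $\max_U|S_hg|\ge ch^{p_*+1-d+\e}$ for every $U$ and $\e>0$. In particular, the computed price diverges if $d\ge3$ and all correlations are at least $1/2$.
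\end{proposition}

\begin{proof}
The span of $1$ and $e^{\beta\xi}$ is invariant under translation, so \eqref{lift} and \eqref{rep} remain true. Since $\E\exp(\beta\sum_{i\in I}X^i_t)\le e^{Ct}$ for all $I$, the proof of Proposition~\ref{prop:rep} gives unique solvability and $S_h=\E\,e^{\Gamma L}$ for $\delta t<1/C$.

Let $\tilde Du(y)$ be the coefficient of $\prod_ie^{\beta\xi_i}$ in $Ju(y,\xi)$. It equals $Du(y)$ times a factor between $c$ and $C$. By \eqref{lift}, $\tilde DL=(\tilde G+V)\tilde D$. Here $\tilde G$ generates the reflected walk $\tilde Y$ with rates $\tilde\lambda_z=\lambda_z\exp(\beta h\sum_iz_i)$, and $V=\sum_z(\tilde\lambda_z-\lambda_z)$. The constant $V$ is bounded because $\sum_za_zz=0$. Thus $\tilde DS_hg=\E[e^{V\Gamma}\tilde Dg(\tilde Y_\Gamma)]$. We conclude as in Theorem~\ref{thm:max}, using the second assertion of Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Market making with several signals}

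We extend the model of \cite{carteawang,meteykin} to the signals
\[
dx^i_t=\beta_i(x^i_t)\,dt+dW^i_t+\gamma^{\ra}_i\,d\bar M^{\ra}_t-\gamma^{\rb}_i\,d\bar M^{\rb}_t,\qquad \beta_i(\xi)=k_i\big(\tfrac12-\xi\big),\quad k_i\ge0 .
\]
The Poisson processes $\bar M^{\ra}$ and $\bar M^{\rb}$ count external buy and sell orders. Their rates are $\lambda^{\ra},\lambda^{\rb}>0$, and we put $\lambda=\lambda^{\ra}+\lambda^{\rb}$. The alpha signal is $\alpha(x)=\tanh(\max_ix_i)$.

The inventory $q$ is an integer with $|q|\le\oQ$, where $\oQ\ge1$. It earns $\sigma\alpha q-\phi q^2$ per unit of time, with $\sigma>0$ and $\phi\ge0$. Each executed limit order earns $\Delta>0$. Each market order costs $\Upsilon>\Delta$ and, as in the HJBQVI of \cite{meteykin}, leaves the signals unchanged. We value the final inventory at the midprice, so the terminal reward is zero.

The scheme uses $L$ with $b_z=0$, upwind differences for the mean reversion, and the shifts $T_{\gamma^{\ra}}$ and $T_{-\gamma^{\rb}}$ for the jumps. Consider the \emph{passive policy}, which posts every quote allowed by the inventory bound and sends no market orders. Let $v^n$ solve the linear system that evaluates this policy with $n$ time steps to go. The differences $m^n_q=v^n(\cdot,q)-v^n(\cdot,q-1)$, for $-\oQ<q\le\oQ$, satisfy $m^0_q=0$ and
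\begin{equation}\label{mm}
\frac{m^{n+1}_q-m^n_q}{\delta t}=(L+B-\lambda)m^{n+1}_q+\lambda^{\ra}T_{\gamma^{\ra}}m^{n+1}_{q-1}+\lambda^{\rb}T_{-\gamma^{\rb}}m^{n+1}_{q+1}+\sigma\alpha-\phi(2q-1).
\end{equation}
Here $m_{-\oQ}=\Delta$, $m_{\oQ+1}=-\Delta$, and $B=h^{-1}\sum_i\big(\beta_i^+(T_{he_i}-\Id)+\beta_i^-(T_{-he_i}-\Id)\big)$.

\begin{proposition}[Divergence at the optimal policy]
Assume that $(\sigma+2\phi\oQ)T<\Delta e^{-\lambda T}$. Then the passive policy is optimal in the continuous problem. Put $\bar p=\min(p_*,2)$ if all $\gamma^{\ra}_i$ are positive, and $\bar p=p_*$ otherwise. Every solution of \eqref{mm} satisfies, for every $U$, every $\e>0$, and all $N$,
\[
\max_U|m^N_{\oQ}|\ge ch^{\bar p+1-d+\e}.
\]
If $\bar p<d-1$ and $h$ is small, no solution of the discrete HJBQVI is attained by the passive policy.
\end{proposition}

The condition $\bar p<d-1$ holds for three signals with correlations at least $1/2$. It also holds for $d\ge4$ signals that all rise with buy orders, whatever their correlations.

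\begin{proof}
Two passive market makers with inventories $q$ and $q-1$ stay one unit apart until the inventory bound makes one of them miss an order. Their inventories then coincide, and the missed order is worth $\Delta$. Hence their expected profits differ by at most
\[
\Delta(1-e^{-\lambda T})+(\sigma+2\phi\oQ)T<\Delta<\Upsilon .
\]
Every admissible quote is therefore strictly profitable, and every market order is strictly unprofitable. The value of the passive policy is thus a bounded classical solution of the HJBQVI, and It\^o's formula shows that the policy is optimal.

In one variable, with $w=Du$, a direct computation gives
\[
DBu(y)=\frac{\beta^+(y+h)}h\big(w(\Pi(y+h))-w(y)\big)+\frac{\beta^-(y)}h\big(w(\Pi(y-h))-w(y)\big)-kw(y).
\]
Hence $D(L+B)=(\tilde G-\sum_ik_i)D$, where $\tilde G$ generates a reflected walk covered by Lemma~\ref{lem:lower}. The shift $T_\gamma$ is a convex combination of shifts $T_{hz}$ with $|hz-\gamma|_\infty\le h$. By \eqref{lift}, $DT_\gamma=P_\gamma D$, where the stochastic matrix $P_\gamma$ sends $y$ to the corresponding cells $\Pi(y+hz)$.

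Apply $(-1)^{d+1}D$ to \eqref{mm}. The result is the implicit Euler scheme, with source $\sigma|D\alpha|$, for a killed Markov chain on the pairs $(y,q)$. The chain moves according to $\tilde G$. At rate $\lambda^{\ra}$ it jumps by $P_{\gamma^{\ra}}$ and lowers $q$, and at rate $\lambda^{\rb}$ it jumps by $P_{-\gamma^{\rb}}$ and raises $q$. It is killed at rate $\sum_ik_i$, and also when $q$ leaves $(-\oQ,\oQ]$. If $G$ is its generator, then
\[
(-1)^{d+1}Dm^N=\sigma\,\delta t\sum_{n=1}^N(\Id-\delta tG)^{-n}|D\alpha|=\sigma\,\E\int_0^\Gamma e^{tG}|D\alpha|\,dt .
\]
As in Theorem~\ref{thm:max}, $|D\alpha|(y_*)\ge ch^{1-d}$.

Start the chain at $q=\oQ$, and let $t\in[T/4,T/2]$. Considering paths without order arrivals and using Lemma~\ref{lem:lower}, we see that the chain is alive and at $y_*$ at time $t$ with probability at least $ch^{p_*+\e}$.

If all $\gamma^{\ra}_i$ are positive, this probability is also at least $ch^2$. To see this, fix $r\in(0,1]$ with $2r\le\min_i\gamma^{\ra}_i$. With probability at least $ch^2$, the first order is a buy order arriving in $[t-h^2,t]$. By Lemma~\ref{lem:lower}, with probability at least $c$ it finds the chain alive and within distance $r$ of $y_*$ in each coordinate, and so sends it to $y_*$. With probability at least $c$, nothing else happens before time $t$.

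The lower bound now follows from \eqref{gamma} and \eqref{vertices}. Finally, the impulse constraint forces $|m^N_q|\le\Upsilon$ for every solution of the discrete HJBQVI, which gives the last assertion.
\end{proof}

\subsection{Central differences for mixed derivatives}

Mixed derivatives are often approximated by products of central differences, which makes some weights $a_z$ negative. With three-point second differences, the symbol of this stencil is
\[
\sum_za_z(1-\cos z\cdot\theta)=\frac12\sum_{i,j}\Sigma_{ij}\sin\theta_i\sin\theta_j+\frac12\sum_i\Sigma_{ii}(1-\cos\theta_i)^2 .
\]
It therefore satisfies the assumption of the next statement.

\begin{proposition}[Signed stencils]
Let $b_z=0$, and let $a_z=a_{-z}$ be real weights with $\sum_za_zzz^\top=\Sigma$ and $\sum_za_z(1-\cos z\cdot\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^d$. Then \eqref{scheme} is uniquely solvable. For $0\le s<\kappa$, every $U$, and every sequence $(\delta t,h)\to(0,0)$, there is $g\in C^s$ for which $\max_U|S_hg|$ is unbounded.
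\end{proposition}

\begin{proof}
Let $D^2_I$ be the product of the central second differences in the coordinates $i\in I$. The function $D^2_I\cE u$ vanishes at lattice points with $x_i\notin(0,1)$ for some $i\in I$. Hence $D^2_Iu$ solves the same scheme with zero values in place of extrapolation in these coordinates. By the assumption on the symbol, the resulting Dirichlet matrix in the variables $(x_i)_{i\in I}$ is symmetric and nonpositive.

Suppose that $u=\delta tLu$, and that $D^2_{I'}u=0$ for all $I'\supsetneq I$. Then $D^2_Iu$ is a polynomial in the remaining coordinates, affine in each. Its coefficients of highest degree solve the homogeneous Dirichlet system, so they vanish. Thus $D^2_Iu=0$. Downward induction on $I$ gives $u=0$, which proves unique solvability.

For data depending only on $(x_i)_{i\in I}$, the scheme reduces to one of the same type in dimension $|I|$. After this reduction and a reflection, we may assume that $\kappa=d-p_*$. Write $D^2$ and $\partial^2$ for the products of second differences and second derivatives over all coordinates, and take $g^r$ from \eqref{bump} with $r$ small. Then $r^d\partial^2g^r$ is a probability density supported in $[1-4r,1-2r]^d$.

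The discrete energy estimate and the assumption on the symbol bound the interpolants of $D^2u^n$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1_0)$. By consistency, each weak limit is the unique weak solution of the Dirichlet problem for \eqref{pde} with data $\partial^2g^r$. Fix a smooth nonzero $\varphi\ge0$ with compact support in $U$ and in the open cube. Summation by parts gives
\[
h^d\sum_xS_hg^r(x)\,D^2\varphi(x)\longrightarrow\int\partial^2g^r(x)\,\E\big[\varphi(x+W_T);\ x+W\text{ stays in }(0,1)^d\text{ up to }T\big]dx .
\]
On the support of $\partial^2g^r$, the expectation is at least $cr^{p_*+\e}$. Indeed, \eqref{block} holds for $W$ even with the extra requirement $\sup|W|\le CR$, if $C$ is large. Using these blocks from $R=r$ up to a small fixed $R_*$ brings the path to a fixed compact subset of the open cube. From there it reaches the set $\{\varphi>\frac12\max\varphi\}$ at time $T$, without leaving the cube, with probability at least $c$.

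It follows that the norms of the maps $g\mapsto S_hg|_U$ on $C^s$ have lower limit at least $cr^{s-\kappa+\e}$ for every small $r$. Hence they tend to infinity, and the Banach--Steinhaus theorem provides $g$.
\end{proof}

\section{Conclusion}

This work determines the smoothness needed for convergence of the implicit scheme with linear boundary extrapolation, for constant nondegenerate coefficients and stencils that are monotone in the interior. The threshold depends only on the correlations and is set by the corners and edges of the cube. Above it, the scheme converges without any restriction linking the time step to the mesh. Below it, no choice of time step prevents divergence for the worst data.

The failure affects a standard option on three assets and the evaluation of an optimal market-making policy with several signals. In both examples, a kink of the data passes through a corner of the grid. The lower bounds are asymptotic: their constants can be small for a large domain, and we have not estimated the mesh size at which the growth becomes visible.

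The borderline case $s=\kappa$ remains open, as does a matching convergence theorem for variable coefficients and for the nonlinear HJBQVI.

\end{document}
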